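# A SHORT PROOF OF THE CONNECTEDNESS OF APPROXIMATE EFFICIENT SETS OF VECTOR OPTIMIZATION PROBLEMS WITH CONNECTED SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems in normed spaces, ordered by a pointed closed convex cone with nonempty interior, with a tolerance $\varepsilon>0$ in an interior direction of the cone. We first show that the $\varepsilon$-efficient and $\varepsilon$-weakly efficient sets are connected whenever all sublevel sets of the objective in the feasible set are connected. The proof joins two solutions by a finite chain of sublevel sets and uses no scalarization. We then deduce the two theorems of Anh, Anh, Duoc, Khanh and Thu on naturally quasiconnected and naturally quasiarcwise connected cone-convex objectives, without their compactness and continuity assumptions. If the objective is also continuous, the approximate minimal sets are connected as well.

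**Keywords.** Approximate efficient solutions; Arcwise connectedness; Connectedness; Sublevel sets; Vector optimization.

**2020 Mathematics Subject Classification.** 90C29, 54D05.

## 1. INTRODUCTION

A vector optimization problem usually has many solutions, and a basic question is whether they form a connected set. Anh, Anh, Duoc, Khanh and Thu [1] studied this question for approximate solutions. They assumed that $\varepsilon>0$, that the feasible set $\mathscr X$ is compact, and that the objective $f$ is continuous with respect to the ordering cone $\mathscr C$. Their main results are the following.

- [1, Theorem 4.1] The $\varepsilon$-weakly efficient set is connected if $\mathscr X$ is connected and $f$ is naturally quasiconnected $\mathscr C$-convex.
- [1, Theorem 4.2] The $\varepsilon$-efficient set is connected if $\mathscr X$ is arcwise connected and $f$ is naturally quasiarcwise connected $\mathscr C$-convex.

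We briefly review the earlier work. The standard method goes back to Naccache [2] and Warburton [3]. One parametrizes the solutions by scalar problems and uses the fact that a semicontinuous set-valued mapping with nonempty connected values preserves connectedness; see also [4, 5]. Helbig [6] proved the connectedness of the weakly efficient set for continuous, pointwise quasiconvex objectives with compact sublevel sets on a closed convex set. For approximate solutions, Qiu and Yang [7] treated quasiconvex set-valued objectives, and Han [8] treated set optimization problems by nonlinear scalarization. More recently, Chen and Han [9] obtained contractibility results for exact solutions under compactness, continuity and strict generalized convexity, and Hieu [10] proved the connectedness of the exact weakly efficient set for convex polynomial data without boundedness. Both papers use scalarization. The proofs in [1] follow the standard method with the Gerstewitz function, and add a density argument for the $\varepsilon$-efficient set.

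The purpose of this paper is to prove both theorems of [1] by one finite induction. Given two approximate solutions $x$ and $x'$, we move in small steps from $f(x)$ to a vector comparable with $f(x')$. We step down if the resulting sublevel set is nonempty, and up otherwise. The sublevel sets met on the way consist of approximate solutions and link $x$ to $x'$.

The only property of $f$ and $\mathscr X$ that this requires is the connectedness of the sublevel sets. Thus compactness and continuity can be dropped, and the convexity hypothesis of the first theorem suffices for both solution sets. Under the convexity hypothesis of the second theorem, both sets are arcwise connected. The argument also avoids the density lemma [1, Lemma 4.2], which is false as stated (Example 4.1).

## 2. PRELIMINARIES

Throughout, $\mathbb X$ and $\mathbb Y$ are real normed spaces, $\mathscr X\subset\mathbb X$ is nonempty, and $f:\mathbb X\to\mathbb Y$ is a mapping. We fix a pointed closed convex cone $\mathscr C\subset\mathbb Y$ and a vector $e\in\operatorname{int}\mathscr C$. We write $y\le y'$ if $y'-y\in\mathscr C$.

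As in [1], an *arc* is a continuous mapping defined on $[0,1]$, and a set is *arcwise connected* if any two of its points are the endpoints of an arc in the set. The empty set is connected and arcwise connected. We use two elementary facts, both of which also hold with "arcwise connected" in place of "connected".

(T1) The union of two connected sets with a common point is connected.

(T2) A set is connected if any two of its points lie in a connected subset of it.

**Definition 2.1.** ([11, Definition 3.3]; [1, Definition 2.3]) The mapping $f$ is called

(a) *naturally quasiconnected $\mathscr C$-convex* on $\mathscr X$ if any $x_1,x_2\in\mathscr X$ lie in a connected set $\mathscr K\subset\mathscr X$ such that every $x\in\mathscr K$ satisfies
$$f(x)\le(1-s)f(x_1)+sf(x_2)\quad\text{for some } s\in[0,1];\tag{2.1}$$

(b) *naturally quasiarcwise connected $\mathscr C$-convex* on $\mathscr X$ if, in (a), the set $\mathscr K$ can always be taken to be the image of an arc from $x_1$ to $x_2$.

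Condition (a) forces $\mathscr X$ to be connected, and (b) forces it to be arcwise connected, so we do not list these properties as separate assumptions.

## 3. SUBLEVEL SETS

For $y\in\mathbb Y$, the *sublevel set* of $f$ at $y$ is
$$L(y):=\{x\in\mathscr X: f(x)\le y\}.$$
Clearly $x\in L(f(x))$ for all $x\in\mathscr X$, and $y\le y'$ implies $L(y)\subset L(y')$.

Naturally quasiconvex mappings are known to have convex sublevel sets; see Tanaka [12]. The same observation applies to Definition 2.1.

**Lemma 3.1.** *If $f$ is naturally quasiconnected (respectively, naturally quasiarcwise connected) $\mathscr C$-convex on $\mathscr X$, then $L(y)$ is connected (respectively, arcwise connected) for every $y\in\mathbb Y$.*

*Proof.* Let $x_1,x_2\in L(y)$, and take $\mathscr K$ as in Definition 2.1. By (2.1), each $x\in\mathscr K$ satisfies $f(x)\le(1-s)y+sy=y$. Hence $\mathscr K\subset L(y)$, and (T2) applies. □

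## 4. CONNECTEDNESS OF APPROXIMATE EFFICIENT AND MINIMAL SETS

We now turn to the problem
$$\text{(VOP)}\qquad \min f(x)\quad\text{subject to}\quad x\in\mathscr X.$$

**Definition 4.1.** [1, Definitions 4.1 and 4.2] For $\varepsilon>0$, the *$\varepsilon$-efficient* and *$\varepsilon$-weakly efficient* sets of (VOP) are
$$\begin{aligned}
\operatorname{Eff}(f,\mathscr X,\varepsilon)&:=\{x\in\mathscr X:(f(\mathscr X)-f(x)+\varepsilon e)\cap(-\mathscr C\setminus\{0\})=\emptyset\},\\
\operatorname{WEff}(f,\mathscr X,\varepsilon)&:=\{x\in\mathscr X:(f(\mathscr X)-f(x)+\varepsilon e)\cap(-\operatorname{int}\mathscr C)=\emptyset\}.
\end{aligned}$$
Their images under $f$ are the *$\varepsilon$-minimal set* $\operatorname{Min}(f,\mathscr X,\varepsilon)$ and the *$\varepsilon$-weakly minimal set* $\operatorname{WMin}(f,\mathscr X,\varepsilon)$.

We need two direct consequences of this definition.

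**Lemma 4.1.** *Let $\varepsilon>0$, and let $S$ be either $\operatorname{Eff}(f,\mathscr X,\varepsilon)$ or $\operatorname{WEff}(f,\mathscr X,\varepsilon)$.*

(a) *If $x\in S$, then $L(f(x))\subset S$.*

(b) *If $y\in\mathbb Y$ and $L(y-\varepsilon e)=\emptyset$, then $L(y)\subset S$.*

*Proof.* Put $\mathscr D:=\mathscr C\setminus\{0\}$ in the first case and $\mathscr D:=\operatorname{int}\mathscr C$ in the second. Since $\mathscr C$ is a pointed convex cone, $\mathscr D+\mathscr C\subset\mathscr D\subset\mathscr C$. Let $u\in\mathscr X\setminus S$. Then there is $z\in\mathscr X$ with
$$f(u)-f(z)-\varepsilon e\in\mathscr D.$$

(a) If $u\in L(f(x))$, then adding $f(x)-f(u)\in\mathscr C$ gives $f(x)-f(z)-\varepsilon e\in\mathscr D$, so $x\notin S$.

(b) If $u\in L(y)$, then $f(z)\le f(u)-\varepsilon e\le y-\varepsilon e$, so $L(y-\varepsilon e)\neq\emptyset$. □

**Theorem 4.1.** *Let $\varepsilon>0$. If $L(y)$ is connected (respectively, arcwise connected) for every $y\in\mathbb Y$, then so are $\operatorname{Eff}(f,\mathscr X,\varepsilon)$ and $\operatorname{WEff}(f,\mathscr X,\varepsilon)$.*

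*Proof.* Let $S$ be either set, and let $x,x'\in S$. Put $h:=\frac{\varepsilon}{2}e$. Since $h\in\operatorname{int}\mathscr C$, there is an integer $n\ge1$ such that $d:=\frac1n(f(x')-f(x))$ satisfies $h\pm d\in\mathscr C$, that is,
$$d-h\le0\le d+h.\tag{4.1}$$
Set $y_0:=f(x)$ and, for $k=0,\dots,n-1$,
$$y_{k+1}:=\begin{cases}y_k+d-h,&\text{if } L(y_k+d-h)\neq\emptyset,\\ y_k+d+h,&\text{otherwise.}\end{cases}\tag{4.2}$$

**Step 1.** *We have $\emptyset\ne L(y_k)\subset S$ for $k=0,\dots,n$.*

For $k=0$, this follows from $x\in L(y_0)$ and Lemma 4.1(a). Suppose that it holds for some $k<n$. In the first case of (4.2), we have $y_{k+1}\le y_k$ by (4.1), and so
$$\emptyset\ne L(y_{k+1})\subset L(y_k)\subset S.$$
In the second case, $y_k\le y_{k+1}$, so $L(y_{k+1})\supset L(y_k)\neq\emptyset$. Moreover,
$$L(y_{k+1}-\varepsilon e)=L(y_k+d-h)=\emptyset,$$
and Lemma 4.1(b) gives $L(y_{k+1})\subset S$.

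**Step 2.** *The points $x$ and $x'$ lie in a connected (respectively, arcwise connected) subset of $S$.*

By Step 1 and Lemma 4.1(a), the sets
$$L(y_0),\ L(y_1),\ \dots,\ L(y_n),\ L(f(x'))$$
are nonempty subsets of $S$. The first contains $x$ and the last contains $x'$. We have seen that $y_k$ and $y_{k+1}$ are comparable for $k<n$. Also, $y_n=f(x')+mh$ for some integer $m$, so $y_n$ and $f(x')$ are comparable. Hence, of any two consecutive sets in the list, one contains the other. By repeated use of (T1), the union of the listed sets is connected (respectively, arcwise connected).

The theorem now follows from (T2). □

Lemma 3.1 and Theorem 4.1 together give the next result.

**Theorem 4.2.** *Let $\varepsilon>0$.*

(a) *If $f$ is naturally quasiconnected $\mathscr C$-convex on $\mathscr X$, then $\operatorname{WEff}(f,\mathscr X,\varepsilon)$ and $\operatorname{Eff}(f,\mathscr X,\varepsilon)$ are connected.*

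(b) *If $f$ is naturally quasiarcwise connected $\mathscr C$-convex on $\mathscr X$, then both sets are arcwise connected, and in particular connected.*

Part (a) contains [1, Theorem 4.1], and part (b) contains [1, Theorem 4.2]. The proof of those theorems is therefore complete.

**Remark 4.1.** The proofs in [1] transfer generalized convexity and continuity from $f$ to a scalar function. They then introduce two parametric solution mappings, prove that one is upper and the other lower semicontinuous, and relate their ranges to the efficient sets. They conclude with a theorem of Hiriart-Urruty [4] and, for $\operatorname{Eff}(f,\mathscr X,\varepsilon)$, a density lemma. The recursion (4.2) replaces all of these steps.

Two ideas behind (4.2) are old. Shifting a sublevel set along $e$ until it is about to become empty underlies the scalarizations of Gerstewitz [13] and of Pascoletti and Serafini [14]. Following a monotone boundary with two kinds of steps is familiar from saddleback search in a sorted array; see [15]. The point here is that, for $\varepsilon>0$, it is enough to stay near this boundary, so no scalar problem has to be solved. We are not aware of an earlier use of this construction for approximate efficient sets.

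The following example shows that the density step of [1] can fail under the hypotheses of [1, Theorem 4.2].

**Example 4.1.** Let $\mathbb X=\mathbb Y=\mathbb R$, $\mathscr C=\mathbb R_+$, $e=\varepsilon=1$, $\mathscr X=[0,2]$ and $f(x)=\min\{x,1\}$. The function $f$ is continuous. Being monotone, it satisfies Definition 2.1(b) with line segments as arcs and $s\in\{0,1\}$. For every $a\in\mathscr X$, the two auxiliary sets of [1, Section 4] are
$$\begin{aligned}
E(a,1)&=\{x\in\mathscr X:f(x)<f(z)+1\ \text{ for all } z\in\mathscr X\}=[0,1),\\
W(a,1)&=\{x\in\mathscr X:f(x)\le f(z)+1\ \text{ for all } z\in\mathscr X\}=[0,2].
\end{aligned}$$
Thus $W(a,1)\not\subset\operatorname{cl}E(a,1)$, contrary to [1, Lemma 4.2]. Since $\operatorname{Eff}(f,\mathscr X,1)=[0,2]$, the second inclusion in [1, (4.6)] fails too. The proof of that lemma needs $s>0$ in (2.1), which the definition does not guarantee. By Theorem 4.2, the statement of [1, Theorem 4.2] is nevertheless correct.

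The next example shows that the hypothesis of Theorem 4.1 is strictly weaker than Definition 2.1(a), and that its conclusion for efficient sets does not extend to $\varepsilon=0$.

**Example 4.2.** Let $\mathbb X=\mathbb R$, $\mathbb Y=\mathbb R^2$, $\mathscr C=\mathbb R^2_+$, $e=(1,1)$, $\mathscr X=[0,2]$ and
$$f(x)=(\min\{x,1\},\ \min\{2-x,1\}).$$
Both components are monotone, so each $L(y)$ is an interval or empty, and Theorem 4.1 applies for every $\varepsilon>0$. Any connected set containing $0$ and $2$ contains $1$, and the inequality
$$f(1)=(1,1)\le(s,1-s)=(1-s)f(0)+sf(2)$$
holds for no $s$. Hence $f$ does not satisfy Definition 2.1(a). Finally, $f(x)=(x,1)$ on $[0,1]$ and $f(x)=(1,2-x)$ on $[1,2]$. The exact efficient set is therefore $\{0,2\}$, which is disconnected.

Continuous mappings preserve connectedness and arcwise connectedness. We thus obtain [1, Corollaries 4.1 and 4.2] without compactness.

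**Corollary 4.1.** *Let $\varepsilon>0$. Suppose that*

(i) *$f$ is continuous on $\mathscr X$;*

(ii) *$f$ is naturally quasiconnected (respectively, naturally quasiarcwise connected) $\mathscr C$-convex on $\mathscr X$ or, more generally, every $L(y)$ is connected (respectively, arcwise connected).*

*Then $\operatorname{Min}(f,\mathscr X,\varepsilon)$ and $\operatorname{WMin}(f,\mathscr X,\varepsilon)$ are connected (respectively, arcwise connected).*

**Remark 4.2.** The sets in the results above may be empty. Under the hypotheses of [1], with $\mathbb Y\ne\{0\}$, Lemma 4.1(b) also shows that they are nonempty. Indeed, $\mathscr X$ is then compact and $f$ is $\mathscr C$-lower semicontinuous: for each $x_0\in\mathscr X$ and each neighborhood $\mathscr V$ of $f(x_0)$, we have $f(x)\in\mathscr V+\mathscr C$ for all $x$ near $x_0$. Consequently, the sets
$$\{x\in\mathscr X:f(x)+ke\in\operatorname{int}\mathscr C\},\qquad k=1,2,\dots,$$
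form an increasing cover of $\mathscr X$ by relatively open sets, and one of them equals $\mathscr X$. For this $k$ we have $L(-ke)=\emptyset$, because $\operatorname{int}\mathscr C\cap(-\mathscr C)=\emptyset$. Since $e\in\operatorname{int}\mathscr C$, there is a least integer $j\ge1$ with $L(-ke+j\varepsilon e)\neq\emptyset$. By Lemma 4.1(b), this sublevel set lies in both $\operatorname{Eff}(f,\mathscr X,\varepsilon)$ and $\operatorname{WEff}(f,\mathscr X,\varepsilon)$.

## REFERENCES

[1] L.Q. Anh, N.T. Anh, P.T. Duoc, L.T.V. Khanh, P.T.A. Thu, Connectedness properties of efficient and minimal sets to vector optimization problems, Appl. Set-Valued Anal. Optim. 5 (2023), 121-135.

[2] P.H. Naccache, Connectedness of the set of nondominated outcomes in multicriteria optimization, J. Optim. Theory Appl. 25 (1978), 459-467.

[3] A.R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, J. Optim. Theory Appl. 40 (1983), 537-557.

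[4] J.B. Hiriart-Urruty, Images of connected sets by semicontinuous multifunctions, J. Math. Anal. Appl. 111 (1985), 407-422.

[5] D.T. Luc, Theory of Vector Optimization, Lecture Notes in Economics and Mathematical Systems, vol. 319, Springer, Berlin, 1989.

[6] S. Helbig, On the connectedness of the set of weakly efficient points of a vector optimization problem in locally convex spaces, J. Optim. Theory Appl. 65 (1990), 257-270.

[7] Q.S. Qiu, X.M. Yang, Some properties of approximate solutions for vector optimization problem with set-valued functions, J. Global Optim. 47 (2010), 1-12.

[8] Y. Han, Connectedness of the approximate solution sets for set optimization problems, Optimization 71 (2022), 4819-4834.

[9] B. Chen, Y. Han, Contractibility of the solution sets for set optimization problems, arXiv:2311.15185, 2023.

[10] V.T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029, 2026.

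[11] L.Q. Anh, N.T. Anh, P.T. Duoc, L.T.V. Khanh, P.T.A. Thu, The connectedness of weakly and strongly efficient solution sets of nonconvex vector equilibrium problems, Appl. Set-Valued Anal. Optim. 4 (2022), 109-127.

[12] T. Tanaka, Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, J. Optim. Theory Appl. 81 (1994), 355-377.

[13] C. Gerstewitz, Nichtkonvexe Dualität in der Vektoroptimierung, Wiss. Z. Tech. Hochsch. Leuna-Merseburg 25 (1983), 357-364.

[14] A. Pascoletti, P. Serafini, Scalarizing vector optimization problems, J. Optim. Theory Appl. 42 (1984), 499-524.

[15] D. Gries, The Science of Programming, Springer, New York, 1981.
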